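# The Limits of Double Greedy: Tight Ratios for Submodular Maximization over Partially Ordered Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

The DoubleGreedy algorithm of Bian, Mirzasoleiman, Buhmann and Krause maximizes a submodular function over a box, which is a product of chains. We determine how far such a guarantee can be pushed when the chains are replaced by partially ordered blocks and diminishing returns hold only between blocks. Specifically, i) for every finite poset with a least and a greatest element and with width $k\ge2$, the optimal ratio is exactly
$$\rho_k=\frac1{1+\sqrt{2-2/k}}.$$
A deterministic algorithm attains it, and any improvement needs exponentially many queries; ii) for submodular continuous functions with $f(\mathbf 0)+f(\mathbf 1)\ge0$, imposing the order constraints $x_{2i-1}\ge x_{2i}$ lowers the optimal ratio from $1/2$ to exactly $\sqrt2-1$; iii) for non-negative functions on a box, allowing positive Hessian entries in a band of any fixed width $w\ge1$ gives the same threshold. In particular, the ratio $1/2$ survives width two and fails at width three.

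## 1 Introduction

Submodularity is one of the few structural properties under which a non-convex function can be maximized with a global guarantee. Bian et al. (2017) showed that on a box it is equivalent to the *weak DR* property: the gain from raising one coordinate shrinks when the other coordinates grow. Nothing is assumed along a single coordinate. Their DoubleGreedy algorithm solves the one-dimensional problems separately and achieves ratio $1/3$ whenever the values at the two extreme corners have a non-negative sum. For Lipschitz functions, Niazadeh et al. (2018) raised the ratio to $1/2$, which is optimal (Feige et al., 2011).

The weak DR property makes sense for any ordered decision, and many decisions are only partially ordered. A customer may be offered a bundle of complementary products, or two quantities may have to satisfy $a\ge b$. In this paper we ask whether the guarantee extends to such blocks, and at what ratio.

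The answer depends on one parameter: the *width* of a block, which is the size of its largest antichain. Section 3 defines the function class. Section 4 constructs hard instances for every bounded poset of width at least two and gives a matching algorithm. The two bounds agree in their full dependence on the optimum and on the two corner values. Section 5 returns to the continuous box and derives the threshold $\sqrt2-1$ for order constraints and for banded Hessians. Section 6 lists examples. All proofs are in the Appendix.

## 2 Background and related work

**Double greedy.** Buchbinder et al. (2012) introduced the two-solution scheme for set functions and obtained ratio $1/2$. Gottschalk and Peis (2015) and Bian et al. (2017) extended its deterministic $1/3$ version to products of chains. Niazadeh et al. (2018) reached $1/2$ by solving a zero-sum game for each coordinate. We use their game formulation. Their geometric solution of the game relies on the total order, and we replace it by an average-distance inequality. Our derandomization is the extreme-point method of Buchbinder and Feldman (2016). For set functions, guarantees that weight the two corners unequally appear in Qi (2022); see also Buchbinder and Feldman (2024).

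**Other domains.** Under additional DR assumptions, Gottschalk and Peis (2015) obtain $1/2$ on distributive lattices, and Nakashima and Maehara (2018) obtain $1/3$, up to an additive term, on modular lattices. We make no assumption inside a block. Ward and Živný (2016) prove a ratio of similar shape, $1/(1+\sqrt{k/2})$, for a generalization of $k$-submodular functions. Their domain has no greatest element, and their ratio tends to zero. Feige and Izsak (2013) and Feldman and Izsak (2014) study limited complementarity for monotone set functions. To our knowledge, no tight ratio was known for the problems considered here.

**Lower bounds.** We hide the optimum by the symmetry-gap method of Feige et al. (2011) and Vondrák (2013). The instance is explicit, and we prove its properties directly.

**Notation.** A poset is *bounded* if it has a least element $0$ and a greatest element $1$. The product $\mathcal X=P_1\times\dots\times P_n$ is ordered componentwise and has corners $\mathbf 0$ and $\mathbf 1$. We write $x|_{i\leftarrow z}$ for $x$ with block $i$ replaced by $z$. The point $x^*$ is a feasible maximizer, and $\mathrm{OPT}=f(x^*)$.

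## 3 Characterizations of block weak DR functions

**Definition 1 (block weak DR).** A function $f:\mathcal X\to\mathbb R$ has the *block weak DR* property if, for all $x\le y$, all $i$, and all $z\le z'$ in $P_i$,
$$f(x|_{i\leftarrow z'})-f(x|_{i\leftarrow z})\ \ge\ f(y|_{i\leftarrow z'})-f(y|_{i\leftarrow z}).\tag{1}$$

This is the decreasing-differences condition of Topkis (1978), imposed between blocks. On chains it is the weak DR property, and hence it is submodularity. It is preserved when each block is restricted to a subset.

**Proposition 1.**

(a) Every submodular function on a product of lattices has the block weak DR property.

(b) If each block is a box, then (1) holds iff $f$ is submodular in every pair of coordinates from different blocks. For twice continuously differentiable $f$, this means that the Hessian is entrywise non-positive outside its diagonal blocks.

For width $k$, define
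$$\kappa_k=\max\Big\{\frac12,\ 1-\frac1k\Big\},\qquad \rho_k=\frac1{1+\sqrt{2\kappa_k}}.$$
Table 1 lists the first values. We write $\kappa$ when $k$ is clear.

| Width $k$ | Example of a block | Optimal ratio $\rho_k$ |
|---|---|---|
| 1 | a chain | $1/2$ (known) |
| 2 | $\{0,1\}^2$ | $1/2$ |
| 3 | $\{0,1\}^3$ | $2\sqrt3-3\approx0.464$ |
| 4 | $\{0,1,2,3\}^2$ | $\sqrt6-2\approx0.449$ |
| $\to\infty$ | fine grids in $[0,1]^2$ | $\sqrt2-1\approx0.414$ |

*Table 1: Optimal ratios for block weak DR functions with $f(\mathbf 0)+f(\mathbf 1)\ge0$.*

## 4 Maximizing over products of finite posets

Our algorithm uses only function values, but our lower bounds allow a stronger oracle. A query at $x$ returns the entire slice $z\mapsto f(x|_{i\leftarrow z})$ for every $i$. On a continuous domain it also returns all partial derivatives at $x$. This includes the one-dimensional subproblems of DoubleGreedy. Queries may be infeasible, and computation is unrestricted.

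We begin with the lower bound.

**Theorem 1 (Hardness).** Let $P$ be a finite bounded poset of width $k\ge2$. Let $\alpha,\beta>0$ satisfy $\alpha\beta=\kappa/2$, and put $\rho=1/(1+\alpha+\beta)$. Let $V\in\mathbb R$, $0<\eta\le1/6$ and $n\ge1/\eta$. There is a random block weak DR function $f\le V+\kappa$ on $P^n$ with
$$f(\mathbf 0)=V-2\beta\rho,\qquad f(\mathbf 1)=V-2\alpha\rho,\qquad \mathrm{OPT}\ge V+2\kappa\rho-6\eta,$$
such that any randomized algorithm making at most $Q$ queries returns a value above $V$ with probability at most $(Q+1)e^{-2\eta^2n}$. If $\alpha=\beta$ and $V=2\alpha\rho$, then $f$ is non-negative.

**Corollary 1.** For every such $P$ and $0<\epsilon\le1/2$, an expected ratio of $\rho_k+\epsilon$ on $P^n$ requires at least $\frac\epsilon2e^{\epsilon^2n/72}-1$ queries. This holds even for non-negative functions that vanish at both corners.

The instance hides one correct element in an antichain of each block. Correct elements do not interfere with each other, while wrong elements interfere with both kinds. Every query that an algorithm can find sees only the average of the two effects.

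We now describe the algorithm. Fix a prefix $u\in P_1\times\dots\times P_{i-1}$. For $z\in P_i$, the gains of the lower and the upper solution are
$$g(z)=f(u,z,\mathbf 0)-f(u,0,\mathbf 0),\qquad h(z)=f(u,z,\mathbf 1)-f(u,1,\mathbf 1).$$
Let $H=g(1)+h(0)$, which is non-negative by (1). Define
$$\ell(o,z)=\begin{cases}h(o)-h(z),&o\le z,\\ g(o)-g(z),&o\ge z,\\ \min\{h(o)+g(1)-g(z),\ g(o)+h(0)-h(z)\},&\text{otherwise.}\end{cases}$$
This quantity bounds the loss from choosing $z$ when the optimum uses $o$.

**Lemma 1.** For every suffix $y$ and all $o,z\in P_i$, we have $f(u,o,y)-f(u,z,y)\le\ell(o,z)$.

The next lemma is the only step of the analysis that uses the width. Cover $P_i$ by $k$ chains and view them as $k$ paths of length $H$ joining $0$ to $1$. Then $\ell(o,z)+\ell(z,o)$ is at most the distance between $o$ and $z$ in this graph. The lemma bounds the mean distance between two random points.

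**Lemma 2.** If $P_i$ has width at most $k$, and $o,z$ are independent with a common distribution, then $\mathbb E\,\ell(o,z)\le\kappa H/2$.

**Lemma 3.** If $P_i$ has width at most $k$ and $\alpha,\beta>0$ satisfy $\alpha\beta\ge\kappa/2$, there is a distribution $\mu$ on $P_i$ such that
$$\mathbb E_{z\sim\mu}\big[\alpha g(z)+\beta h(z)-\ell(o,z)\big]\ge0\qquad\text{for all }o\in P_i.$$

Sampling from $\mu$ in each round gives a randomized algorithm. Algorithm 1 keeps a short weighted list of prefixes instead. The subscript $u$ indicates the prefix used to form $g$, $h$ and $\ell$.

> **Algorithm 1: PosetDoubleGreedy**
>
> **Input:** $f$, and $\alpha,\beta>0$ with $\alpha\beta\ge\kappa/2$.
>
> 1. Let $U$ contain only the empty prefix, with weight $p=1$.
> 2. For $i=1,\dots,n$:
>    - Query $g_u$ and $h_u$ for every $u\in U$.
>    - Find a vertex of the polytope of all $\mu\in\mathbb R_+^{U\times P_i}$ that satisfy
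>    $$\sum_z\mu_{u,z}=p_u\ \ (u\in U),\qquad \sum_{u,z}\mu_{u,z}\big[\alpha g_u(z)+\beta h_u(z)-\ell_u(o,z)\big]\ge0\ \ (o\in P_i).$$
>    - Replace $U$ by the prefixes $(u,z)$ with $\mu_{u,z}>0$, with weights $\mu_{u,z}$.
> 3. Return the point $\hat x\in U$ of largest value.

**Theorem 2 (Approximation guarantee).** Let $P_1,\dots,P_n$ be finite bounded posets of width at most $k$, and let $f$ have the block weak DR property. Algorithm 1 makes at most $2N^2$ value queries, where $N=\sum_i|P_i|$, and
$$f(\hat x)\ge\frac{\mathrm{OPT}+\alpha f(\mathbf 0)+\beta f(\mathbf 1)}{1+\alpha+\beta}.\tag{2}$$

Taking $\alpha=\beta=\sqrt{\kappa/2}$ matches Corollary 1.

**Corollary 2.** If $f(\mathbf 0)+f(\mathbf 1)\ge0$, then this choice gives $f(\hat x)\ge\rho_k\,\mathrm{OPT}$.

On the instances of Theorem 1, the right side of (2) is at least $V-6\eta$. Hence, for $k\ge2$, inequality (2) is tight for *every* pair with $\alpha\beta=\kappa/2$.

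**Time complexity.** Algorithm 1 solves $n$ linear programs, each with at most $N^2$ variables. The weights enter only through the right-hand sides, so for rational data their bit length stays polynomial. An irrational $\alpha$ or $\beta$ can be rounded up at an arbitrarily small loss.

## 5 Maximizing continuous functions with coupled coordinates

We now consider functions on $[0,1]^n$. Lipschitz constants refer to the $\ell_\infty$ norm.

The first result concerns exactly the functions treated by DoubleGreedy: $f$ is submodular on the whole box, and $f(\mathbf 0)+f(\mathbf 1)\ge0$. We add order constraints $x_i\ge x_j$ along the arcs of a directed graph. The feasible set is convex, is a sublattice, and contains both corners.

**Theorem 3 (Order constraints).**

(a) For every fixed $\epsilon>0$, ratio $\sqrt2-1+\epsilon$ under the constraints $x_{2i-1}\ge x_{2i}$ requires $e^{\Omega(\epsilon^2n)}$ queries. This holds for $C^\infty$ submodular functions with $f(\mathbf 0)=f(\mathbf 1)=0$, $\mathrm{OPT}\ge1/2$, and a Lipschitz constant depending only on $\epsilon$.

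(b) Suppose that $f$ is $L$-Lipschitz and each connected component of the constraint graph has at most $d$ vertices. For every integer $C\ge1$, a deterministic algorithm with $O(n^2(C+1)^{2d})$ queries finds a feasible point of value at least $(\sqrt2-1)(\mathrm{OPT}-L/C)$.

(c) On the integer lattice $\{0,\dots,C\}^n$ with fixed $C\ge2$ and the constraints $x_{2i-1}\ge x_{2i}$, the optimal ratio is exactly $\rho_{\lfloor C/2\rfloor+1}$.

The hard functions in Theorem 3 can be negative at some feasible points, as the corner hypothesis permits. Those in the next theorem are non-negative.

Say that $f$ has *bandwidth* $w$ if it is submodular in every pair of coordinates $i,j$ with $|i-j|>w$. Bandwidth zero is submodularity. For $w\ge1$, the coordinates need not split into small blocks.

**Theorem 4 (Banded Hessians).**

(a) For every fixed $\epsilon>0$, ratio $\sqrt2-1+\epsilon$ for non-negative functions of bandwidth one on $[0,1]^n$ requires $e^{\Omega(\epsilon^2n)}$ queries. The hard functions are $C^\infty$, have $\mathrm{OPT}\ge1/2$, and have a Lipschitz constant depending only on $\epsilon$.

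(b) Let $f\ge0$ be $L$-Lipschitz with bandwidth $w\ge1$. For all integers $M,C\ge1$, a deterministic algorithm with $O(Mn^2(C+1)^{4Mw})$ queries finds a point of value at least
$$(\sqrt2-1)\big((1-1/M)\,\mathrm{OPT}-L/C\big).$$

Thus the optimal ratio is $1/2$ at bandwidth zero and $\sqrt2-1$ at every fixed positive bandwidth.

## 6 Examples of block weak DR objective functions

**Set functions with complements.** Partition a ground set into groups of size $d$, and allow arbitrary complementarities inside each group. A block is $\{0,1\}^d$, whose width is $\binom d{\lfloor d/2\rfloor}$ by Sperner's theorem. Complementary pairs therefore cost nothing, while triples lower the optimal ratio to $2\sqrt3-3$.

**Revenue maximization with bundles.** The revenue model of Bian et al. (2017) is a sum of submodular functions, one for each product. Add an arbitrary function of each user's vector of free assignments, such as a bundle bonus. With users as blocks, the sum satisfies (1). For two products and $C+1$ assignment levels, Corollary 2 gives ratio $\rho_{C+1}$ under the corner hypothesis.

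**Smoothness penalties.** Subtracting $\lambda\sum_i(x_i-x_{i+1})^2$ from a submodular function can destroy submodularity, but the result has bandwidth one. Theorem 4(b) applies when the result is non-negative and Lipschitz.

## 7 Conclusion

We showed that the width of the blocks determines the optimal ratio for block weak DR maximization. The ratio is $1/2$ up to width two and then decreases to $\sqrt2-1$. The limiting value is also the exact threshold for pairwise order constraints and for banded Hessians.

Two questions remain. For submodular functions that are non-negative everywhere, our results only place the threshold under pairwise order constraints in $[\sqrt2-1,1/2]$. We also do not know the best ratio when a slice can be maximized but cannot be read in full.

# Appendix

## A Proofs of properties of block weak DR functions

### A.1 Proof of Proposition 1

(a) The points $x|_{i\leftarrow z'}$ and $y|_{i\leftarrow z}$ have meet $x|_{i\leftarrow z}$ and join $y|_{i\leftarrow z'}$. Their submodular inequality is (1).

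(b) Pairwise submodularity across blocks is a special case of (1). Conversely, pass from $z$ to $z'$, and from $x$ to $y$ outside block $i$, one coordinate at a time. The second difference in (1) telescopes into second differences in two coordinates from different blocks, and each has the required sign. The Hessian form follows by differentiation and integration. ∎

## B Proofs for the hardness results

Here $k\ge2$, so $\kappa=1-1/k\ge1/k$. The parameters $\alpha,\beta,\rho,V,\eta$ are as in Theorem 1.

### B.1 The hard function

Fix a non-decreasing $C^\infty$ function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(e)=2S(e/\eta-2)$. Then $\psi=0$ on $(-\infty,2\eta]$, we have $0\le\psi''\le2$, and
$$(\kappa-3\eta)^2\le\psi(\kappa)\le\kappa^2.$$
For $s=(s_0,s_1,m,e)\in\mathbb R^4$, put
$$F^\circ(s)=V+2(s_0-\alpha\rho)(s_1-\beta\rho)-\kappa(m-\rho)^2,\qquad F(s)=F^\circ(s)+\frac{\psi(e)}\kappa.$$
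Let $\Sigma$ be the set of $s$ with $s_0,s_1,m\ge0$, $s_0+s_1+m=1$ and $-1/k\le e\le\kappa$. Let $\mathcal K$ be the convex cone generated by
$$d_\xi=(-1,0,1,\xi),\qquad d'_\xi=(0,1,-1,-\xi),\qquad \xi\in\{\kappa,-1/k\}.$$

**Lemma 4.**

(i) At every point, $\nabla^2F[d,d']\le0$ for all $d,d'\in\mathcal K$.

(ii) On $\Sigma$, we have $F^\circ\le V$ and $F\le V+\kappa$.

(iii) $F(1,0,0,0)=V-2\beta\rho$, $\ F(0,1,0,0)=V-2\alpha\rho$, and $F(0,0,1,\kappa)\ge V+2\kappa\rho-6\eta$.

(iv) If $\alpha=\beta$ and $V=2\alpha\rho$, then $F\ge0$ on $\Sigma$.

*Proof.* (i) By bilinearity, it suffices to check the generators. Since $-\kappa/k\le\xi\zeta\le\kappa^2$ for $\xi,\zeta\in\{\kappa,-1/k\}$,
$$\nabla^2F[d_\xi,d_\zeta]=\nabla^2F[d'_\xi,d'_\zeta]=-2\kappa+\frac{\psi''\xi\zeta}\kappa\le0,$$
$$\nabla^2F[d_\xi,d'_\zeta]=-2+2\kappa-\frac{\psi''\xi\zeta}\kappa\le-\frac2k+\frac2k=0.$$

(ii) The numbers $s_0-\alpha\rho$ and $s_1-\beta\rho$ sum to $\rho-m$. Twice their product is therefore at most $(m-\rho)^2/2\le\kappa(m-\rho)^2$. Also $\psi(e)\le\psi(\kappa)\le\kappa^2$.

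(iii) Substitute and use $2\alpha\beta=\kappa$. The third value is $V+2\kappa\rho-\kappa+\psi(\kappa)/\kappa$, and $\psi(\kappa)/\kappa\ge\kappa-6\eta$.

(iv) In this case $2\alpha=\sqrt{2\kappa}\ge\kappa$. On $\Sigma$, expanding gives $F^\circ=2s_0s_1+2\alpha m-\kappa m^2\ge0$. ∎

Draw hidden labels $\omega_1,\dots,\omega_n$ independently and uniformly from $\{1,\dots,k\}$. For the symbols $\bot,\top,1,\dots,k$, define
$$v_i(\bot)=(1,0,0,0),\qquad v_i(\top)=(0,1,0,0),\qquad v_i(j)=\big(0,0,1,\mathbb 1[j=\omega_i]-1/k\big).$$
Order the symbols by $\bot<j<\top$, with $1,\dots,k$ pairwise incomparable. Raising a symbol changes $v_i$ by $d_\xi$, by $d'_\xi$, or by $d_\xi+d'_\xi$. Hence the change lies in $\mathcal K$.

**Lemma 5.** Suppose that each value $z$ of a block determines a distribution on the symbols, independent of $\omega$. Let $\bar v_i(z)$ be the mean of $v_i$ under this distribution, and put
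$$s(x)=\frac1n\sum_i\bar v_i(x_i),\qquad f(x)=F(s(x))+R(x),$$
where $R$ is independent of $\omega$ and non-positive on the feasible set. On a continuous domain, assume that $\bar v_i$ and $R$ are smooth. If $n\ge1/\eta$, then any algorithm making at most $Q$ queries returns a feasible point of value above $V$ with probability at most $(Q+1)e^{-2\eta^2n}$.

*Proof.* The function $f^\circ=F^\circ(s(\cdot))+R$ does not depend on $\omega$, because $F^\circ$ ignores the last coordinate $e(x)$ of $s(x)$. Since $s(x)\in\Sigma$, Lemma 4(ii) gives $f^\circ\le V$ on the feasible set.

For fixed $x$, the number $e(x)$ is an average of $n$ independent mean-zero variables with values in $[-1/k,\kappa]$, an interval of length one. Hoeffding's inequality gives $\Pr[e(x)>\eta]\le e^{-2\eta^2n}$.

Changing one block changes $e$ by at most $1/n\le\eta$. So if $e(x)\le\eta$, then $f=f^\circ$ on every slice through $x$. On a continuous domain, they also agree near $x$. A query at $x$ then receives the same answer from both functions.

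Fix the algorithm's random bits and run it on $f^\circ$. Its queries and its output are at most $Q+1$ points that do not depend on $\omega$. Except with probability $(Q+1)e^{-2\eta^2n}$, all of them have $e\le\eta$. In that event the run on $f$ is identical, and its output has value at most $V$. Averaging over the random bits finishes the proof. ∎

### B.2 Proof of Theorem 1

Take an antichain $a_1,\dots,a_k$ of $P$. Since it is maximal, every other element is comparable with some $a_j$. No element lies strictly above one member and strictly below another.

Map $a_j$ to $j$, the elements above the antichain to $\top$, and the elements below it to $\bot$. This map preserves order. Because $k\ge2$, it sends $0$ to $\bot$ and $1$ to $\top$. Define $f$ as in Lemma 5, with this deterministic map and $R=0$.

For $x\le y$ and $z\le z'$, the vectors
$$d=s(y|_{i\leftarrow z})-s(x|_{i\leftarrow z}),\qquad d'=s(x|_{i\leftarrow z'})-s(x|_{i\leftarrow z})$$
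lie in $\mathcal K$. The right side of (1) minus its left side equals
$$\int_0^1\!\!\int_0^1\nabla^2F\big(s(x|_{i\leftarrow z})+\tau d+\tau'd'\big)[d,d']\,\mathrm d\tau\,\mathrm d\tau',$$
which is non-positive by Lemma 4(i). So $f$ has the block weak DR property.

The point $(a_{\omega_1},\dots,a_{\omega_n})$ has $s=(0,0,1,\kappa)$. The remaining claims follow from Lemma 4(ii)–(iv) and Lemma 5. ∎

### B.3 Proof of Corollary 1

Take $\alpha=\beta=\sqrt{\kappa/2}$, $V=2\alpha\rho$ and $\eta=\epsilon/12$. If $n<1/\eta$, the claimed bound is negative, so assume $n\ge1/\eta$. Then $\rho=\rho_k$, both corner values are zero, and
$$V=\rho_k\sqrt{2\kappa},\qquad \mathrm{OPT}\ge\sqrt{2\kappa}-6\eta.$$
Since $\sqrt{2\kappa}\ge1$ and $\rho_k+\epsilon\le1$, the claimed ratio requires an expected value of at least $V+\epsilon/2$. By Theorem 1, the expected value is at most $V+(Q+1)e^{-2\eta^2n}$. Comparing the two bounds gives the result. ∎

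## C Proofs for the approximation guarantee

### C.1 Proof of Lemma 1

Let $\varphi(z)=f(u,z,y)$. By (1), both $g-\varphi$ and $\varphi-h$ are non-decreasing on $P_i$. This gives the two comparable cases.

For the third case, pass through $1$ or through $0$, and use $h(1)=g(0)=0$:
$$\varphi(o)-\varphi(z)=[\varphi(o)-\varphi(1)]+[\varphi(1)-\varphi(z)]\le h(o)+g(1)-g(z),$$
$$\varphi(o)-\varphi(z)=[\varphi(o)-\varphi(0)]+[\varphi(0)-\varphi(z)]\le g(o)+h(0)-h(z).\qquad∎$$

### C.2 Proof of Lemma 2

The function $D=g-h$ is non-decreasing by (1), and $D(1)-D(0)=H$. Write $D=D(0)+Ht$ with $t:P_i\to[0,1]$, taking $t=0$ if $H=0$. Put $r=\min\{t,1-t\}$.

If $o$ and $z$ are comparable, then
$$\ell(o,z)+\ell(z,o)=H\,|t(o)-t(z)|.$$
If they are incomparable, use the same branch of the minimum in both terms. This gives
$$\begin{aligned}\ell(o,z)+\ell(z,o)&\le H\min\{2-t(o)-t(z),\ t(o)+t(z)\}\\&=H\big(|t(o)-t(z)|+2\min\{r(o),r(z)\}\big).\end{aligned}$$
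The pairs $(o,z)$ and $(z,o)$ have the same distribution. It therefore suffices to prove
$$\mathbb E\,|t(o)-t(z)|+2\,\mathbb E\big[\min\{r(o),r(z)\}\,\mathbb 1[o,z\text{ incomparable}]\big]\le\kappa.\tag{3}$$

For $0<\tau<1/2$, let $a_\tau$, $b_\tau$ and $m_\tau$ be the probabilities of $t(o)\le\tau$, $t(o)\ge1-\tau$ and $r(o)>\tau$, respectively. They sum to one. Integrating over the thresholds that separate $t(o)$ from $t(z)$,
$$\mathbb E\,|t(o)-t(z)|=\int_0^{1/2}\big[2a_\tau(1-a_\tau)+2b_\tau(1-b_\tau)\big]\,\mathrm d\tau\le\int_0^{1/2}(1-m_\tau^2)\,\mathrm d\tau.$$
The inequality uses $2(a_\tau^2+b_\tau^2)\ge(1-m_\tau)^2$.

By Dilworth's theorem, a finite poset of width at most $k$ can be partitioned into $k$ chains, some possibly empty. Let $m_{\tau,j}$ be the probability that $o$ lies in chain $j$ and $r(o)>\tau$. Incomparable elements lie in different chains, so
$$\Pr\big[r(o)>\tau,\ r(z)>\tau,\ o,z\text{ incomparable}\big]\le m_\tau^2-\sum_{j=1}^km_{\tau,j}^2\le\Big(1-\frac1k\Big)m_\tau^2\le\kappa m_\tau^2.$$
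Hence the left side of (3) is at most
$$\int_0^{1/2}\big[1+(2\kappa-1)m_\tau^2\big]\,\mathrm d\tau\le\kappa,$$
where the last step uses $2\kappa\ge1$ and $m_\tau\le1$. ∎

### C.3 Proof of Lemma 3

By the minimax theorem for finite games, it suffices to find, for each distribution $\pi$ of $o$, a distribution $\mu$ of $z$ with non-negative expected payoff. Let
$$\Gamma=\mathbb E_{o\sim\pi}[\alpha g(o)+\beta h(o)].$$

*Case $\Gamma\ge\alpha\beta H$.* Take $\mu=\pi$. By Lemma 2, the payoff is at least $\Gamma-\kappa H/2\ge0$.

*Case $\Gamma<\alpha\beta H$.* Take $z=1$ with probability $\beta/(\alpha+\beta)$, and $z=0$ otherwise. Since $g(0)=h(1)=0$,
$$\mathbb E[\alpha g(z)+\beta h(z)]=\frac{\alpha\beta H}{\alpha+\beta}.$$
Since $\ell(o,1)=h(o)$ and $\ell(o,0)=g(o)$, we have $\mathbb E\,\ell(o,z)=\Gamma/(\alpha+\beta)$. The payoff is therefore positive. ∎

### C.4 Proof of Theorem 2

The polytope in round $i$ is non-empty: apply Lemma 3 to each prefix $u$ and scale the resulting distribution by $p_u$. Apart from non-negativity, it has $|U|+|P_i|$ constraints. A vertex therefore has at most $|U|+|P_i|$ non-zero entries.

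It follows that $|U|\le N$ at the start of every round, and round $i$ makes at most $2N|P_i|$ queries. The values needed in Step 3 are queried in round $n$.

Using the list and weights after round $i$, define
$$\Phi_i=\sum_{u\in U}p_u\big[f(u,x^*_{i+1},\dots,x^*_n)+\alpha f(u,\mathbf 0)+\beta f(u,\mathbf 1)\big].$$
Lemma 1 and the constraint for $o=x_i^*$ give
$$\Phi_i-\Phi_{i-1}\ge\sum_{u,z}\mu_{u,z}\big[\alpha g_u(z)+\beta h_u(z)-\ell_u(x_i^*,z)\big]\ge0.$$
The weights always sum to one, so
$$(1+\alpha+\beta)f(\hat x)\ge\Phi_n\ge\Phi_0=\mathrm{OPT}+\alpha f(\mathbf 0)+\beta f(\mathbf 1).\qquad∎$$

## D Proofs for continuous functions with coupled coordinates

### D.1 A smooth instance

In this subsection there are $n$ blocks $(a_i,b_i)\in[0,1]^2$, so the dimension is $2n$. Fix $C\ge2$ and $k=\lfloor C/2\rfloor+1$, and take $\alpha=\beta$, $V$ and $\eta$ as in B.3.

Assign to $(j,l)\in\{0,\dots,C\}^2$ the symbol
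$$\lambda(j,l)=\begin{cases}\bot,&j+l<C,\\ 1+\min\{j,l\},&j+l=C,\\ \top,&j+l>C.\end{cases}$$
This map preserves order. For $a\in[0,1]$, let $J(a)\in\{0,\dots,C\}$ be random with
$$\Pr[J(a)\ge j]=S(Ca-j+1),\qquad 1\le j\le C.$$
In particular, $J(j/C)=j$. With $J(a)$ and $J'(b)$ independent and defined in the same way, set
$$\bar v_i(a,b)=\mathbb E\,v_i\big(\lambda(J(a),J'(b))\big),\qquad \bar f(x)=F\Big(\frac1n\sum_i\bar v_i(a_i,b_i)\Big).$$
The function $\bar f$ is $C^\infty$, and it is non-negative by Lemma 4(iv). Moreover,
$$\partial_a\bar v_i=\sum_{j=1}^CC\,S'(Ca-j+1)\ \mathbb E\big[v_i(\lambda(j,J'(b)))-v_i(\lambda(j-1,J'(b)))\big]\in\mathcal K,$$
and likewise $\partial_b\bar v_i\in\mathcal K$. By Lemma 4(i), all mixed partial derivatives of $\bar f$ across blocks are non-positive. Within a block,
$$\partial_{a_i}\partial_{b_i}\bar f=\frac1{n^2}\nabla^2F[\partial_a\bar v_i,\partial_b\bar v_i]+\frac1n\langle\nabla F,\partial_a\partial_b\bar v_i\rangle\le\frac\Lambda n.$$
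Here $\Lambda>0$ depends only on $C$, because every entry of $\nabla F$ has absolute value at most $2$ on $\Sigma$.

To restore submodularity within blocks, let $\chi(a)=(1-2a)^2S(1-2a)$ and define
$$\Pi(a,b)=-(a+b-1)^2+\chi(a)+\chi(1-b),\qquad \hat f=\bar f+\frac\Lambda{2n}\sum_i\Pi(a_i,b_i).$$
Since $\partial_a\partial_b\Pi=-2$, all off-diagonal Hessian entries of $\hat f$ are non-positive. So $\hat f$ is submodular on the whole box.

We claim that $\Pi\le0$ on the triangle $a\ge b$:

- If $a<1/2$, then $\chi(1-b)=0$, and $1-a-b\ge1-2a>0$ gives $(a+b-1)^2\ge\chi(a)$.
- If $b>1/2$, the argument is symmetric.
- Otherwise, both $\chi$ terms vanish.

Also, $\Pi=0$ at $(0,0)$, at $(1,1)$, and at every point of the triangle with $a+b=1$.

The point with blocks $\big(1-(\omega_i-1)/C,\ (\omega_i-1)/C\big)$ lies on the grid and satisfies $a_i\ge b_i$. It has $s=(0,0,1,\kappa)$ and zero penalty. Thus Lemmas 4 and 5 apply in two settings: to $\bar f$ on the box, and to $\hat f$ under the constraints $a_i\ge b_i$. In both, the calculation in B.3 shows that
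$$\text{ratio }\rho_k+\epsilon\text{ requires at least }\tfrac\epsilon2e^{\epsilon^2n/72}-1\text{ queries.}\tag{4}$$
The same holds for the restriction of $\hat f$ to the grid $\{0,1/C,\dots,1\}^{2n}$.

Both functions vanish at the corners and have $\mathrm{OPT}\ge1-6\eta\ge1/2$. Each of their first partial derivatives is $O_C(1/n)$, so their Lipschitz constants depend only on $C$.

### D.2 Proof of Theorem 3

(a) Choose $C$ so that $\rho_k\le\sqrt2-1+\epsilon/2$, and apply (4) to $\hat f$ with $\epsilon/2$.

(b) Rounding every coordinate down to a multiple of $1/C$ preserves the order constraints and loses at most $L/C$. The feasible grid points of one component form a bounded poset with at most $(C+1)^d$ elements. By Proposition 1(a), the restriction of $f$ to the product of these posets satisfies (1). Apply Theorem 2 with $\alpha=\beta=1/\sqrt2$, which is admissible for every width.

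(c) The restriction of $\hat f$ to the grid is submodular, so (4) gives the lower bound. For the algorithm, consider the poset $\{(j,l):0\le l\le j\le C\}$. It is the union of the chains
$$\{(j,l):\min\{l,C-j\}=c\},\qquad c=0,\dots,\lfloor C/2\rfloor.$$
Its width is therefore at most $\lfloor C/2\rfloor+1$, and Corollary 2 applies. ∎

### D.3 Proof of Theorem 4

(a) Order the coordinates as $a_1,b_1,a_2,b_2,\dots$. Then $\bar f$ has bandwidth one. Choose $C$ as in D.2(a) and apply (4) to $\bar f$.

(b) We use the shifting method of Baker (1994). Cut the coordinates into consecutive segments of length $w$, numbered $1,2,\dots$; the last may be shorter. For a set $A$ of even-numbered segments, let $\phi(A)$ be the value of $x^*$ after these segments are set to zero.

Coordinates in different even segments are more than $w$ apart. By Proposition 1(b), $\phi$ is a submodular set function. For $c=1,\dots,M$, let $A_c$ consist of the segments whose number is congruent to $2c$ modulo $2M$. These sets are disjoint, so
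$$\sum_{c=1}^M\phi(A_c)\ge(M-1)\phi(\emptyset)+\phi\Big(\bigcup_cA_c\Big)\ge(M-1)\,\mathrm{OPT}.$$
Hence some $c$ has $\phi(A_c)\ge(1-1/M)\,\mathrm{OPT}$.

Once $A_c$ is fixed to zero, the remaining coordinates form runs of length less than $2Mw$. Different runs are more than $w$ apart, so (1) holds with the runs as blocks. Discretize with step $1/C$, which loses at most $L/C$. Both corner values are non-negative, so Theorem 2 with $\alpha=\beta=1/\sqrt2$ gives ratio $\sqrt2-1$ on this grid.

Running the algorithm for each $c$ and keeping the best output proves the claimed bound. Each run has $N\le n(C+1)^{2Mw}$, which gives the query count. ∎
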